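\documentclass[11pt,notitlepage]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\best}{\operatorname{top}}
\newcommand{\offer}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Profit-maximising envy-free prices with general utilities\\ under single and double crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study envy-free pricing with unit demand, unlimited supply, variable and listing costs, and buyer-specific minimum utility levels. Utilities are continuous and strictly decreasing in price. The buyers are given in an order along which the preference between two priced items reverses only a few times. Under single crossing, we give a fully polynomial-time approximation scheme (FPTAS) for all such utilities, accessed through an exact oracle. Exact optimisation is NP-hard, even for Monge valuations, with any fixed piecewise linear disutility of payment that is not concave. Under double crossing, the best prices from any finite list can be found in polynomial time. This yields an FPTAS for linear utilities, whereas piecewise linear utilities have none unless P${}={}$NP. Under triple crossing, the problem is APX-hard even for linear utilities.

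\medskip\noindent\textbf{Keywords.} Envy-free pricing, Single crossing, Double crossing, Approximation scheme
\end{abstract}

\section{Introduction}

A seller chooses which items to list and what to charge for them. Every buyer then takes one copy of the listed item that she likes best, provided that it gives her enough utility. The seller wants to maximise profit. Guruswami et al.~\cite{GHK} studied this problem under the name \emph{envy-free pricing}. For linear utilities, which are valuation minus price, they proved APX-hardness and gave a logarithmic approximation. That ratio is nearly best possible under a standard complexity assumption~\cite{CCKK}, so near-optimal prices can be expected only in structured markets.

The structure most used in economics is \emph{single crossing}, also called the Spence--Mirrlees condition~\cite{MR,GS}. Buyers and items are ordered, and whenever a buyer prefers the higher of two priced items, so does every higher buyer. For linear utilities this is the Monge property of the valuation matrix. It underlies the polynomial algorithms of G\"unl\"uk~\cite{Gun} for product pricing and of Wu, Tawarmalani and Kannan~\cite{WTK} for cardinality bundling. Approximation schemes are known for some other families, such as totally ordered items~\cite{CRTT} and monotone decay valuations~\cite{Decay}. Economic theory has gone further, to utilities that are nonlinear in money~\cite{GS}, outside options that vary between buyers~\cite{Jul}, and preferences that cross more than once~\cite{AM,CIS}.

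Gupte and Zhu~\cite{GZ} recently formulated envy-free pricing with general utilities, buyer-specific utility levels and listing costs. They showed that optimal prices are linked by chains of indifference. They also gave a pseudo-polynomial algorithm, which needs a bounded number of items and a rounding condition on the utilities. Their model raises two questions. Does single crossing remain useful when utilities are not linear? And is single crossing the limit of tractability?

\subsection{Our Results.}

We answer both questions for unit demand, unlimited supply, and continuous, strictly decreasing utilities. The order of the buyers is part of the input. The algorithms allow any number of items, arbitrary levels and both kinds of cost, and their output is exactly envy-free.

\S\ref{sec:setup} describes the model. \S\ref{sec:double} shows that under \emph{double crossing} the best prices from a finite list can be computed in polynomial time (Theorem~\ref{thm:list}). For linear utilities this gives an FPTAS with unrestricted prices (Theorem~\ref{thm:sep}). \S\ref{sec:single} gives an FPTAS for general utilities under single crossing (Theorem~\ref{thm:single}). It accesses the utilities through an exact oracle, and its number of operations depends neither on their slopes nor on the range of prices.

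\S\ref{sec:complexity} proves matching hardness results, which Table~\ref{tab} places beside the algorithms. Exact optimisation is NP-hard already under single crossing. In particular, for a fixed piecewise linear disutility of payment, cardinality bundling with Monge valuations is polynomially solvable if that function is concave and NP-hard otherwise (Theorem~\ref{thm:np}). Unless P${}={}$NP, the FPTAS for general utilities does not extend to double crossing (Theorem~\ref{thm:nofptas}), and the one for linear utilities does not extend to triple crossing, where the problem is APX-hard (Theorem~\ref{thm:apx}).

The closest precedents for Theorem~\ref{thm:list} come from outside pricing. Chan and Grant~\cite{CG} solve set cover for regions below curves that pairwise cross twice, and prove APX-hardness for cubic curves. Constantinescu and Wattenhofer~\cite{CW} compute Chamberlin--Courant committees in two-crossing elections. In both problems, an object chosen for one interval does no harm if it also comes out on top elsewhere. In pricing it may take buyers from a more profitable item. Our main structural result, Lemma~\ref{lem:split}, shows that this can be excluded by tests on only three priced items at a time.

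\section{Problem Setup}\label{sec:setup}

The buyers are $N=\{1,\dots,n\}$, with $n\ge2$, and the items are $M=\{1,\dots,m\}$. Item $j$ has a cost $c_j\ge0$ per copy sold and a listing cost $d_j\ge0$. Buyer $i$ has a minimum utility level $\ell_i$, and her utility for item $j$ at price $p\ge 0$ is $\phi_{ij}(p)$.

\begin{assumption}[Utilities]
Every $\phi_{ij}$ is continuous, strictly decreasing, and smaller than $\ell_i$ at large prices.
\end{assumption}

\begin{definition}[Envy-free solution]
An envy-free solution lists a set $J\subseteq M$ at prices $p_j\ge0$. Every buyer $i$ with $\max_{j\in J}\phi_{ij}(p_j)\ge\ell_i$ receives an item attaining this maximum, and the other buyers receive nothing. If $B_j$ is the set of buyers who receive $j$, the profit is
\[
\sum_{j\in J}\big[(p_j-c_j)|B_j|-d_j\big].
\]
The optimal profit is denoted by $\OPT$.
\end{definition}

This is the unit-demand, unlimited-supply problem of~\cite{GZ} with one product category.

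\begin{definition}[Crossing]
For items $j<k$ and prices $p,q\ge0$, consider the sequence
\[
\phi_{ik}(q)-\phi_{ij}(p),\qquad i=1,\dots,n .
\]
The market is \emph{single crossing} if the sign of every such sequence is nondecreasing in $i$. It is \emph{double crossing} if every such sequence has at most two sign changes, ignoring zeros, and \emph{triple crossing} if it has at most three.
\end{definition}

\subsection*{Nomenclature}

Utilities are \emph{separable} if $\phi_{ij}(p)=\nu_{ij}-g(p)$, where $g$ is the disutility of payment. They are \emph{linear} if $g(p)=p$. A separable market is single crossing if it has the Monge property, meaning that $\nu_{ik}-\nu_{ij}$ is nondecreasing in $i$ for $j<k$. If buyers are sorted by a scalar type and valuations are polynomials in that type, then degree two gives double crossing and degree three gives triple crossing.

Double crossing also arises from two populations that are each single crossing for the same order of the items. List the first population in increasing order, followed by the second in decreasing order. The signs then rise and fall once.

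With $\max\emptyset=-\infty$, define
\[
W_{ik}=\max\{q\ge0:\phi_{ik}(q)\ge\ell_i\},\qquad
\tau_{ik}(j,p)=\max\big\{q\ge0:\phi_{ik}(q)\ge\max\{\ell_i,\phi_{ij}(p)\}\big\}.
\]
Thus $\tau_{ik}(j,p)$ is the most that $i$ would pay for $k$ when $j$ is available at price $p$. It is nondecreasing in $p$. An \emph{operation} is an exact evaluation of $\phi$, $W$ or $\tau$ (or of $g$ or $g^{-1}$ for separable utilities), or one step of arithmetic, comparison or rounding. For explicitly given rational piecewise linear utilities, our algorithms also run in polynomial time in the bit model. Indeed, each price they generate is obtained from a number of polynomial size by $O(m)$ affine maps read off the input.

\subsection*{Combinatorial formulation}

An \emph{offer} $o=\offer jp$ is an item with a price $p\ge c_j$. Its \emph{margin} is $w(o)=p-c_j$. We write $d(o)=d_j$, $\phi_i(o)=\phi_{ij}(p)$ and $\tau_{ik}(o)=\tau_{ik}(j,p)$. Buyer $i$ ranks offers by utility, breaking ties first by larger margin and then by larger item index. This strict order is $\succ_i$, and $\best_i S$ is her first choice in $S$. The phrase ``weakly prefers'' always refers to utilities.

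Put $w_i(o)=w(o)$ if $\phi_i(o)\ge\ell_i$, and $w_i(o)=0$ otherwise. A \emph{menu} is a finite set $S$ of offers. Its profit is
\[
\Pi(S)=\sum_{i\in N}w_i(\best_i S)-d(S),\qquad\text{where } d(S)=\sum_{o\in S}d(o),
\]
and $\Pi(\emptyset)=0$. A menu is \emph{reduced} if each of its offers is bought by someone. Let $R$ be the largest profit of a menu with at most one offer. It is found by trying the prices $W_{ij}$.

\begin{lemma}\label{lem:menu}
Deleting the unbought offers from a menu $S$ gives an envy-free solution of profit at least $\Pi(S)$. Some reduced menu has profit $\OPT$. If an offer $o$ in such a menu has $k$ purchasers, then
\begin{equation}\label{eq:window}
|k\,w(o)-d(o)|\le nR .
\end{equation}
\end{lemma}

\begin{proof}
The deletion changes no purchase. It leaves at most one offer per item, since everyone prefers the cheaper of two offers on the same item. Conversely, take an envy-free solution and withdraw the items priced below cost. In the resulting menu every buyer contributes at least as much margin as before. Hence $\OPT=\sup_S\Pi(S)$.

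Fix $J\subseteq M$ and a map from some of the buyers onto $J$. Consider the prices $p_j\ge c_j$, $j\in J$, at which each of these buyers reaches her level and weakly prefers her item to the rest of $J$. They form a compact set, on which $\Pi$ is at least the profit of this allocation. Every reduced menu lies in one of these finitely many sets and gives equality. So the supremum is attained.

An offer with $k$ purchasers keeps them when it is listed alone, so $k\,w(o)-d(o)\le R$. An optimal reduced menu has at most $n$ such terms, and their sum is nonnegative. This gives~\eqref{eq:window}.
\end{proof}

Clearly $R\le\OPT$, and $R=0$ implies $\OPT=0$. In the approximation schemes we therefore assume $R>0$ and $0<\eps<1$.

\section{Optimal Prices under Double Crossing}\label{sec:double}

\begin{theorem}\label{thm:list}
Given a double-crossing market and a finite set $\mathcal O$ of offers, a menu $S\subseteq\mathcal O$ of maximum profit can be found with $O(n^4|\mathcal O|^3)$ operations.
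\end{theorem}

The proof uses no property of the numbers $w_i(o)$. It therefore also applies when the cost of a sale depends on the buyer.

Arrange the buyers on a cycle, with $1$ following $n$. For distinct offers $a$ and $b$,
\begin{equation}\label{eq:arc}
\{i: a\succ_i b\}\text{ is an arc of the cycle, possibly empty or full.}
\end{equation}
To see this, slightly raise the price of the offer that loses ties. This removes all ties and changes no comparison, and the resulting sequence has at most two sign changes. Equivalently, no four buyers in cyclic order alternate between $a$ and $b$.

\subsection{Splitting an interval of buyers}

Intervals such as $(x,y)$ and $[x,y]$ are sets of buyers, and all offers are taken from $\mathcal O$. A \emph{frame} $(x,a;y,b)$ consists of buyers $x<y$ and offers $a,b$, possibly equal, with $a\succeq_x b$ and $b\succeq_y a$. An offer $e$ is \emph{confined} to this frame if
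\[
e\preceq_i\best_i\{a,b\}\qquad\text{for all } i\notin(x,y).
\]
So when $a$ and $b$ are listed, adding $e$ affects only buyers in $(x,y)$. A \emph{split} of the frame is a buyer $z\in(x,y)$ together with a confined offer $c=\best_z\{a,b,c\}$ such that
\begin{equation}\label{eq:split}
b\preceq_i\best_i\{a,c\}\ \text{ for } i\in[x,z],\qquad
a\preceq_i\best_i\{c,b\}\ \text{ for } i\in[z,y].
\end{equation}
We allow $c\in\{a,b\}$. A split defines a \emph{left frame} $(x,a;z,c)$ and a \emph{right frame} $(z,c;y,b)$.

\begin{lemma}\label{lem:split}
Let $(x,a;y,b)$ be a frame with $y>x+1$, let $X$ be a set of offers confined to it, and put $f(i)=\best_i(X\cup\{a,b\})$. There is a split $(z,c)$ with $c=f(z)$ such that $f(i)$ is confined to the left frame for all $i\in(x,z)$, and to the right frame for all $i\in(z,y)$.
\end{lemma}

\begin{proof}
Confinement gives $f(x)=a$ and $f(y)=b$.

\emph{Case 1: some $z\in(x,y)$ has $f(z)\in\{a,b\}$.} By symmetry let $f(z)=a$, and take $c=a$. For any $e\ne a$ in $X\cup\{b\}$, both $x$ and $z$ rank $a$ above $e$. By~\eqref{eq:arc}, the buyers who rank $e$ above $a$ lie either all inside $(x,z)$ or all outside $[x,z]$.

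If $e$ is chosen in $(x,z)$, the first alternative holds, and $e$ is confined to the left frame. If $e$ is chosen in $(z,y]$, the second holds, so $e$ is below $a$ throughout $[x,z]$. For $e=b$ this gives~\eqref{eq:split}. For the other offers, together with confinement to the original frame, it gives confinement to the right frame.

\emph{Case 2: no buyer in $(x,y)$ chooses $a$ or $b$.} For each offer $e$ chosen in $(x,y)$, let $D_e$ be the set of buyers who rank $e$ above both $a$ and $b$. Confinement gives $D_e\subseteq(x,y)$. Moreover $D_e$ is an interval. Otherwise a gap in it would produce an alternation between $e$ and $a$, using buyer $x$, or between $e$ and $b$, using buyer $y$.

By~\eqref{eq:arc} there is $h\in[x,y-1]$ with $a\succeq b$ on $[x,h]$ and $b\succeq a$ on $[h+1,y]$. Continue around the cycle from $y$ to $x$. If $a\ne b$, we first meet buyers who rank $b$ above $a$, and then buyers who rank $a$ above $b$. Let $\omega$ be the last buyer of the first group. If $a=b$, let $\omega=y$. Define
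\[
C=\big\{e: e\text{ is chosen in }(x,y),\ D_e\cap\{h,h+1\}\neq\emptyset\big\},\qquad c=\best_\omega C .
\]
The set $C$ is nonempty, because one of $h,h+1$ lies in $(x,y)$ and her choice belongs to $C$. Take any $z\in(x,y)$ with $f(z)=c$, and any $h'\in D_c\cap\{h,h+1\}$.

If $i\in[x,z]$ ranks $b$ above $a$, then $h'\le i\le z$, so $i\in D_c$. If $i\in[z,y]$ ranks $a$ above $b$, then $z\le i\le h'$, so again $i\in D_c$. This proves~\eqref{eq:split}.

Suppose that $e=f(i)$, with $i\in(x,z)$, is not confined to the left frame. Then some $z'\notin[x,z]$ ranks $e$ above both $a$ and $c$. Let $I$ be the open arc from $i$ through $z$ to $z'$. Both ends of $I$ rank $e$ above $a$ and $c$. On the other hand, $z\in I$ ranks $c$ above $e$, and $x$, who lies outside the closed arc, ranks $a$ above $e$. By~\eqref{eq:arc},
\begin{equation}\label{eq:surround}
e\succ c\ \text{ outside } I,\qquad e\succ a\ \text{ on $I$ and at its ends.}
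\end{equation}
We claim that $e\in C$. If $h'\notin I$, then $e\succ_{h'}c$, so $h'\in D_e$. If $h'\in I$, then $h$ lies in $I$ or is an end of $I$, so $e\succ_h a\succeq_h b$ and $h\in D_e$.

We also claim that $\omega\notin I$. This is clear if $z'\in(x,y)$. Otherwise the confinement of $e$ to the original frame gives $b\succ_{z'}e\succ_{z'}a$. Hence $z'$ belongs to the first group above, and $I$ ends no later than $\omega$. Now~\eqref{eq:surround} gives $e\succ_\omega c$, which contradicts the choice of $c$.

The argument for the right frame is the mirror image, with $b$ and $h+1$ in place of $a$ and $h$. There, a buyer $z'\notin(x,y)$ belongs to the second group. So the arc from $z'$ through $z$ to $i$ starts after $\omega$, and again omits it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}}

For a frame, let $F(x,a;y,b)$ be the maximum of
\[
\sum_{i\in(x,y)}w_i\big(\best_i(X\cup\{a,b\})\big)-d(X\setminus\{a,b\})
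\]
over all sets $X$ of confined offers. It is zero if $y=x+1$. Otherwise we claim that
\begin{equation}\label{eq:dp}
F(x,a;y,b)=\max_{\text{splits }(z,c)}\Big[F(x,a;z,c)+F(z,c;y,b)+w_z(c)-d(\{c\}\setminus\{a,b\})\Big].
\end{equation}

For ``$\ge$'', fix a split and optimal sets $X_1,X_2$ for its left and right frames. Since $c$ is confined to the original frame, so is every offer in $X=X_1\cup X_2\cup\{c\}$. A buyer $i\in(x,z)$ ranks every offer of $X_2\cup\{b\}$ no higher than $\best_i\{c,b\}$, and hence, by~\eqref{eq:split}, no higher than $\best_i\{a,c\}$. She therefore chooses as she did in the left frame. The same holds on the right, and $z$ chooses $c$. Every offer of $X\setminus\{a,b\}$ is charged at least once on the right side of~\eqref{eq:dp}.

For ``$\le$'', apply Lemma~\ref{lem:split} to an optimal $X$. Let $X_1$ and $X_2$ be the sets of offers chosen in $(x,z)$ and $(z,y)$. They are confined to the two frames and reproduce the same choices. An offer in $X_1\setminus\{a,c\}$ is above both $a$ and $c$ somewhere in $(x,z)$, so by the previous paragraph it is not in $X_2\cup\{b\}$. Likewise $X_2\setminus\{c,b\}$ does not contain $a$. Thus the right side of~\eqref{eq:dp} charges only offers of $X\setminus\{a,b\}$, each at most once.

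Every offer of a nonempty menu $S$ is confined to the frame $(1,\best_1S;n,\best_nS)$. Conversely, adding confined offers to a frame $(1,a;n,b)$ does not change the choices of buyers $1$ and $n$. So the best profit is the maximum of $0$ and of
\[
w_1(a)+w_n(b)-d(\{a,b\})+F(1,a;n,b)
\]
over these frames. There are $O(n^2|\mathcal O|^2)$ frames. Each has $O(n|\mathcal O|)$ candidate splits, and a candidate is tested with $O(n)$ operations. The menu is recovered by backtracking. \qed

\subsection{Integer prices and separable utilities}

Under double crossing, the bound on the number of items in the pseudo-polynomial algorithm of~\cite{GZ} can be removed.

\begin{corollary}\label{cor:int}
In a double-crossing market, the best menu with integer prices can be found with a number of operations polynomial in $n$, $m$ and $\max_{i,j}W_{ij}$. Its profit is $\OPT$ if all finite $W_{ij}$ are integers and $\phi_{ij}(p)\ge\phi_{ik}(q)$ always implies $\phi_{ij}(\lceil p\rceil)\ge\phi_{ik}(\lceil q\rceil)$.
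\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:list} to all offers with an integer price at most $\max_{i,j}W_{ij}$. The second claim is the rounding argument of~\cite{GZ}. After the prices of an optimal reduced menu are rounded up, each purchaser's offer still maximises her utility and meets her level.
\end{proof}

\begin{theorem}\label{thm:sep}
Consider a double-crossing market with separable utilities such that
\[
q-p\le g(q)-g(p)\le\Lambda(q-p)\qquad\text{for } 0\le p\le q .
\]
An envy-free solution of profit at least $(1-\eps)\OPT$ can be found with a number of operations polynomial in $n$, $m$, $\Lambda$ and $1/\eps$. In particular, double-crossing markets with linear utilities have an FPTAS.
\end{theorem}

\begin{proof}
We use the known device of giving larger discounts to more profitable offers (see, e.g.,~\cite{CHK}). Let $\Delta=\eps R/(n(n+1))$. Let $\mathcal O$ consist of the offers $\offer jp$ with $g(p)\in\Delta\mathbb Z$ and $|p-c_j-d_j/k|\le(n+1)R$ for some $k\in\{1,\dots,n\}$. There are $O(\Lambda mn^4/\eps)$ of them.

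Sort an optimal reduced menu $o_1,\dots,o_r$ by nondecreasing margin, and write $o_t=\offer{j_t}{p_t}$. Choose $\delta_t\in[t\Delta,(t+1)\Delta)$ with $g(p_t)-\delta_t\in\Delta\mathbb Z$. If $g(p_t)-\delta_t<g(c_{j_t})$, drop $o_t$. Its margin was less than $(n+1)\Delta$. Otherwise lower its price until $g$ has fallen by $\delta_t$. The price falls by less than $(n+1)\Delta\le R$, so the new offer lies in $\mathcal O$ by~\eqref{eq:window}.

The numbers $\delta_t$ are strictly increasing. Hence a purchaser of a retained offer $o_t$ now buys an offer of index at least $t$. Every buyer therefore contributes at most $(n+1)\Delta$ less than before, and the total loss is at most $\eps R\le\eps\OPT$. Apply Theorem~\ref{thm:list} to $\mathcal O$.
\end{proof}

\section{General Utilities under Single Crossing}\label{sec:single}

With general utilities, a tiny discount on one item can force a large discount on the next, so rounding prices is no longer safe. We instead round only the profit credited to a set of offers, and keep their prices exact.

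\begin{theorem}\label{thm:single}
In a single-crossing market, an envy-free solution of profit at least $(1-\eps)\OPT$ can be found with a number of operations polynomial in $n$, $m$ and $1/\eps$.
\end{theorem}

We use single crossing in the following form. If a buyer weakly prefers an offer on a higher item to one on a lower item, then so do all later buyers. If she weakly prefers the lower one, then so do all earlier buyers.

\subsection{The shape of optimal margins}

Fix an optimal reduced menu $o_t=\offer{j_t}{p_t}$, $t=1,\dots,r$, with $j_1<\dots<j_r$. Let $x_t$ and $y_t$ be the first and last purchasers of $o_t$, and let $k_t$ be the number of its purchasers. Since all buyers break ties in the same way, single crossing gives $y_t<x_{t+1}$. Call $t$ an \emph{anchor} if $p_t=W_{ij_t}$ for some purchaser $i$ of $o_t$. The next lemma sharpens the chain property of~\cite{GZ} for single-crossing markets.

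\begin{lemma}\label{lem:shape}
There is an anchor. The margins $w(o_t)$ are nonincreasing before the first anchor and nondecreasing after the last one. Strictly between consecutive anchors, they are first nondecreasing and then nonincreasing.
\end{lemma}

\begin{proof}
Draw an arrow $t\to t-1$ if $x_t$ is indifferent between $o_t$ and $o_{t-1}$, and an arrow $t\to t+1$ if $y_t$ is indifferent between $o_t$ and $o_{t+1}$. By the tie-breaking rule, margins do not increase along arrows.

Suppose that the indices reachable from some $t$ include no anchor. They form an interval $[u,v]$. Raise $p_u$ by a small $\gamma>0$. Then, for $s=u,\dots,v-1$ in turn, raise $p_{s+1}$ by the least amount, possibly zero, that makes $y_s$ weakly prefer $o_s$ to $o_{s+1}$. These amounts exist for small $\gamma$ and tend to zero with it.

If $p_{s+1}$ was raised, then $y_s$ is now indifferent, so $x_{s+1}$ weakly prefers $o_{s+1}$ to $o_s$. If it was not raised, she still does so, because $o_s$ has not become cheaper. No arrow leaves $[u,v]$ and it contains no anchor. So for small $\gamma$, every $x_s$ still weakly prefers $o_s$ to $o_{s-1}$, every $y_s$ still weakly prefers $o_s$ to $o_{s+1}$, and all purchasers meet their levels. By single crossing, each former purchaser of $o_s$ then has maximum utility at $o_s$. The profit has strictly increased, a contradiction.

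Thus every index reaches an anchor, and a shortest path to one runs in a single direction. Between consecutive anchors, the indices having such a path to the left form an initial segment, and the others have a path to the right. The lemma follows.
\end{proof}

\subsection{Chains of offers}

Let $\Delta=\eps R/(2n)$. A \emph{block} $\beta=(j,x,y,k,\mu)$ consists of an item $j$, an interval $[x,y]$ of buyers, an integer $1\le k\le y-x+1$, and a nonnegative multiple $\mu$ of $\Delta$ with $|k\mu-d_j|\le(n+1)R$. It records the aim of collecting margin $\mu$ from $k$ buyers in the interval. Its \emph{cap} $U(\beta)$ is the $k$th largest of $W_{xj},\dots,W_{yj}$, and its \emph{value} is $\Delta\lfloor(k\mu-d_j)/\Delta\rfloor$. There are $O(mn^5/\eps)$ blocks.

A \emph{root} is a pair $(e_0,y'_0)$, where $e_0$ is an offer of the form $\offer{j'_0}{W_{ij'_0}}$ and $y'_0$ is a buyer. A \emph{right chain} from this root is a possibly empty sequence of blocks $\beta'_s=(j'_s,x'_s,y'_s,k'_s,\mu'_s)$, $s=1,2,\dots$, with $j'_{s-1}<j'_s$, $y'_{s-1}<x'_s$ and $\mu'_1\le\mu'_2\le\cdots$. Its offers are defined recursively by
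\begin{equation}\label{eq:chain}
e_s=\offer{j'_s}{q_s},\qquad q_s=\min\big\{U(\beta'_s),\ \tau_{x'_sj'_s}(e_{s-1})\big\},
\end{equation}
and they are required to satisfy
\begin{equation}\label{eq:valid}
q_s-c_{j'_s}\ge\mu'_s,\qquad \phi_{y'_0}(e_0)\ge\phi_{y'_0}(e_s).
\end{equation}
\emph{Left chains} are defined by reversing the orders of both buyers and items. The \emph{signature} of a nonempty chain consists of its direction, root, last block and total value. The number of signatures is polynomial in $n$, $m$ and $1/\eps$. We keep one chain per signature, as in the knapsack scheme of Ibarra and Kim~\cite{IK}.

\begin{lemma}\label{lem:table}
With a number of operations polynomial in $n$, $m$ and $1/\eps$, one can compute a table that holds, for each signature that occurs, a chain with this signature whose last price is largest.
\end{lemma}

\begin{proof}
Consider right chains, and process the blocks in increasing order of their items. Append the current block, whenever this is allowed, to each empty chain and to each stored chain. For each signature keep a result with the largest last price.

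For correctness, take any chain, and replace all but its last block by the stored chain with the same signature. By induction, the last price of this prefix does not fall. Since $\tau$ is monotone, neither does the final price in~\eqref{eq:chain}. Both conditions in~\eqref{eq:valid} are preserved when that price rises. So the algorithm considers a chain with the same signature and a last price at least as high.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}

Let $\mathcal O_0$ contain all offers $\offer j{W_{ij}}$ and all offers of the stored chains. Let $\mathcal O$ contain $\mathcal O_0$ and all offers $\offer k{\tau_{ik}(o)}$ with $o\in\mathcal O_0$. This list has polynomial size. By Theorem~\ref{thm:list}, it suffices to show that it contains a menu of profit at least $(1-\eps)\OPT$.

By~\eqref{eq:window}, each $\beta_t=(j_t,x_t,y_t,k_t,\mu_t)$ with $\mu_t=\Delta\lfloor w(o_t)/\Delta\rfloor$ is a block, and $p_t\le U(\beta_t)$. The total value of these blocks is at least $\OPT-2n\Delta\ge(1-\eps)\OPT$.

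\emph{The new menu.} Keep the offers and blocks of the anchors. For consecutive anchors $u,v$ with $v>u+1$, Lemma~\ref{lem:shape} gives a \emph{peak} $t$, with $u<t<v$, such that
\[
\mu_{u+1}\le\dots\le\mu_t\ge\dots\ge\mu_{v-1}.
\]
The blocks $\beta_{u+1},\dots,\beta_{t-1}$ form a right chain with root $(o_u,y_u)$. Indeed, by induction the prices~\eqref{eq:chain} are at least the optimal prices of the same items, and this implies~\eqref{eq:valid}. Replace this chain by the stored one with its signature. Its last offer $e^-$ is on item $j_{t-1}$, at a price of at least $p_{t-1}$. If the chain is empty, put $e^-=o_u$. Replace the left chain $\beta_{v-1},\dots,\beta_{t+1}$, with root $(o_v,x_v)$, in the same way, and call its last offer $e^+$. Keep the block $\beta_t$ and price its item at
\[
\min\big\{U(\beta_t),\ \tau_{x_tj_t}(e^-),\ \tau_{y_tj_t}(e^+)\big\}\ \ge\ p_t .
\]
For indices after the last anchor, do the same with peak $t=r$ and without the left chain and $e^+$. Treat indices before the first anchor symmetrically.

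All new offers lie in $\mathcal O$. The new blocks have increasing items, disjoint increasing intervals, and the same total value as before. From now on $o_s,x_s,y_s,k_s,\mu_s$ refer to this new sequence, and we renumber anchors and peaks accordingly. The numbers $\mu_s$ are still nondecreasing along each chain and on to its peak.

\emph{The buyers' choices.} For anchors $u,v$ with peak $t$, the construction and single crossing give the following.
\begin{enumerate}
\item[(a)] For $u<s\le t$, every buyer $i\ge x_s$ weakly prefers $o_s$ to $o_{s-1}$.
\item[(b)] For $t\le s<v$, every buyer $i\le y_s$ weakly prefers $o_s$ to $o_{s+1}$.
\end{enumerate}
Every buyer $i\le y_u$ weakly prefers $o_u$ to $o_{u+1},\dots,o_{t-1}$, by~\eqref{eq:valid}. She also weakly prefers it to $o_t$, because the peak has not become cheaper. By~(b), this extends to all offers up to $o_v$. The same conclusion holds if $v=u+1$, since both offers are unchanged. Repeating this over the later anchors, and arguing symmetrically on the left, we obtain:
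\begin{enumerate}
\item[(c)] For an anchor $u$, buyers $i\le y_u$ weakly prefer $o_u$ to all later offers, and buyers $i\ge x_u$ weakly prefer it to all earlier offers.
\end{enumerate}

Take $i\in[x_s,y_s]$. If $s$ is an anchor, then $o_s$ maximises her utility by~(c). If $u<s\le t$, then by (a)--(c) she weakly prefers $o_s$ to all earlier offers and $o_t$ to all offers after it. So her maximum utility is attained among $o_s,\dots,o_t$, all of which have margin at least $\mu_s$. The case $t\le s<v$ is symmetric. In every case, by the tie-breaking rule, her first choice has margin at least $\mu_s$.

The price of $o_s$ does not exceed its cap, so at least $k_s$ buyers in $[x_s,y_s]$ make a purchase. The profit is therefore at least $\sum_s(k_s\mu_s-d(o_s))$, which is at least the total value of the blocks. \qed

\section{Complexity Analysis}\label{sec:complexity}

We now show the limits of these algorithms. All utilities in this section are rational, piecewise linear and given explicitly.

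\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Crossing & Utilities & Algorithm & Hardness\\
\midrule
Single & General & FPTAS, Theorem~\ref{thm:single} & NP-hard, Theorem~\ref{thm:np}\\
Double & Linear & FPTAS, Theorem~\ref{thm:sep} & NP-hard, Theorem~\ref{thm:np}\\
Double & General & Exact on a price list, Theorem~\ref{thm:list} & No FPTAS unless P${}={}$NP, Theorem~\ref{thm:nofptas}\\
Triple & Linear & & APX-hard, Theorem~\ref{thm:apx}\\
\bottomrule
\end{tabular}
\caption{Unit demand and unlimited supply, with arbitrary levels and costs.}
\label{tab}
\end{table}

Call $\nu$ a \emph{bundling matrix} if, with $\nu_{i0}=0$, the increments $\delta_{ij}=\nu_{ij}-\nu_{i,j-1}$ are nonnegative and nondecreasing in $i$. This is cardinality bundling with Monge valuations, where item $j$ is a bundle of $j$ units. With linear utilities, zero levels and no listing costs, the problem is polynomially solvable~\cite{WTK}.

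\begin{theorem}\label{thm:np}
Fix a continuous, strictly increasing function $g$ with finitely many rational linear pieces and $g(0)=0$. Consider utilities $\nu_{ij}-g(p)$, where $\nu$ is a bundling matrix.
\begin{enumerate}
\item If $g$ is concave and all levels are zero, an optimal solution can be found in polynomial time.
\item If $g$ is not concave, the problem is NP-hard, even with zero levels and zero costs.
\item If $g(p)=p$, the problem is NP-hard with zero costs and at most one nonzero level.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a reduced menu with items $j_1<j_2<\cdots$ and first purchasers $x_1<x_2<\cdots$, and put $j_0=0$. All levels in this proof are nonnegative. Buyer $x_1$ therefore has nonnegative utility, and each later $x_s$ weakly prefers her offer to the preceding one. So the price $p$ paid by a purchaser $i$ satisfies
\begin{equation}\label{eq:pay}
g(p)\le X_i:=\sum_{s:\,x_s\le i}(\nu_{x_sj_s}-\nu_{x_sj_{s-1}}).
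\end{equation}
Conversely, take any two increasing sequences, give $j_s$ to the buyers from $x_s$ up to the one before $x_{s+1}$, and give the last item to all remaining later buyers. At the prices that give equality in~\eqref{eq:pay}, each of these buyers has maximum and nonnegative utility at her item. With zero levels, all buyers from $x_1$ onwards purchase in any reduced menu. Hence $\OPT$ is then the best profit of such a pair of sequences, since withdrawing items priced below cost does no harm.

\emph{Part 1.} The function $g^{-1}$ is the maximum of its $K$ affine pieces, and $X_i$ is nondecreasing in $i$. Enumerate the $O(n^{K-1})$ ways of assigning the pieces, in order, to consecutive groups of buyers. For each assignment, replace $g^{-1}(X_i)$ by the assigned piece $\lambda_iX_i+\kappa_i$. This never overestimates the profit, and for some assignment it is exact at an optimum. We have
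\[
\sum_i\lambda_iX_i=\sum_s(\nu_{x_sj_s}-\nu_{x_sj_{s-1}})\sum_{i\ge x_s}\lambda_i .
\]
So the modified profit, including both kinds of cost, is a sum of terms that each depend on at most two consecutive pairs $(x_s,j_s)$. It is maximised by a longest path in an acyclic graph on these pairs.

\emph{The gadget.} Take a \textsc{Subset Sum} instance with positive integers $\alpha_1,\dots,\alpha_r$ and target $0\le A\le\sum_j\alpha_j$. Fix $\rho\in[0,1)$. Put $\lambda=(1+\rho)/2$, $n=r+1$ and $L_i=n-i+\lambda$. For $j=1,\dots,r$ define
\[
\delta_{ij}=\begin{cases}0,& i<j,\\ \alpha_jL_{j+1},& i=j,\\ \alpha_jL_j,& i>j.\end{cases}
\]
This is a bundling matrix. Also put
\[
X^*=A+\sum_j\alpha_jL_{j+1},\qquad
V=(1-\lambda)X^*+\sum_j\alpha_jL_jL_{j+1},
\]
and $\psi(X)=\min\{X,\ X^*+\rho(X-X^*)\}$. All $X_i$ and $X^*$ lie in $[0,\nu_{nr}]$.

Let $t_j$ be the first buyer who receives an item of index at least $j$. Indices $j$ with no such buyer are omitted from the sums over $t_j$. Then $X_i=\sum_{j:\,t_j\le i}\delta_{t_jj}$, and
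\begin{equation}\label{eq:gadget}
\sum_{i<n}X_i+\psi(X_n)\ \le\ \sum_{i<n}X_i+\lambda X_n+(1-\lambda)X^*
\ =\ \sum_jL_{t_j}\delta_{t_jj}+(1-\lambda)X^*\ \le\ V .
\end{equation}
The first inequality is tight exactly when $X_n=X^*$. The second is tight exactly when $t_j\in\{j,j+1\}$ for every $j$. Each such choice of the $t_j$ is nondecreasing, so it comes from a pair of sequences, and it has
\[
X_n-X^*=\sum_{j:\,t_j=j+1}\alpha_j-A .
\]
Thus $V$ can be attained in~\eqref{eq:gadget} if and only if the instance has a solution.

\emph{Part 3.} Take $\rho=0$ and $\ell_n=\nu_{nr}-X^*$, and let the other levels be zero. Buyer $n$ pays at most $\min\{X_n,X^*\}=\psi(X_n)$, so the profit is at most the left side of~\eqref{eq:gadget}. If the instance has a solution, the prices $X_i$ meet every level and give profit $V$. Hence $\OPT\ge V$ exactly in that case.

\emph{Part 2.} There is a breakpoint $p^*>0$ such that the slope of $g^{-1}$ drops at $g(p^*)$ from some $\sigma$ to $\rho\sigma$, with $0<\rho<1$. Use the gadget for this $\rho$, with items $j=0,\dots,r$ and valuations $g(p^*)+\eta(\nu_{ij}-X^*)$. Choose a rational $\eta>0$ so small that these valuations are positive, lie in the two pieces of $g^{-1}$ next to $g(p^*)$, and satisfy $2n\sigma\eta\,\nu_{nr}<p^*$. They form a bundling matrix of polynomial size.

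If every buyer purchases, then~\eqref{eq:pay} shows that buyer $i$ pays at most $p^*+\sigma\eta(\psi(X_i)-X^*)$, where $X_i$ is computed in the gadget. These payments are attainable. We have $\psi(X_i)\le X_i$, with equality for all $i$ when $X_n=X^*$. So by~\eqref{eq:gadget}, profit
\[
T=np^*+\sigma\eta(V-nX^*)
\]
can be reached with all buyers purchasing if and only if the instance has a solution. If some buyer does not purchase, the profit is at most $(n-1)(p^*+\sigma\eta\,\nu_{nr})<n(p^*-\sigma\eta\,\nu_{nr})\le T$.
\end{proof}

The scheme of \S\ref{sec:single} carries one exact price along a chain. With two populations, two exact prices can be made to compete.

\begin{theorem}\label{thm:nofptas}
Unless $\mathrm P=\mathrm{NP}$, there is no FPTAS for double-crossing markets with separable utilities $\nu_{ij}-g(p)$, where the piecewise linear function $g$ is part of the input. This holds with zero levels and zero listing costs.
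\end{theorem}

\begin{proof}
Take a \textsc{Partition} instance with positive integers $\alpha_1,\dots,\alpha_r$ of even sum $2A$. Put $\alpha_{r+1}=0$ and $\eta=1/(20A)$. For each stage $t=1,\dots,r+1$, population~1 has a buyer of type $\theta=2t$, and population~2 has buyers of types $2t$ and $2t+1$. So $n=3(r+1)$. Stage $t$ has the following five items.
\[
\begin{array}{cclc}
\text{item }j&\text{home population}&\text{surplus }\sigma_j(\theta)&\text{nominal margin }\bar w_j\\ \hline
a_t&1&(\theta-2t)(2t+2-\theta)+\eta\alpha_t(\theta-2t)/2&t\\
a'_t&1&(\theta-2t)(2t+2-\theta)&t\\
b_t&2&(\theta-2t)(2t+2-\theta)+\eta\alpha_t(\theta-2t)/2&3t+1\\
b'_t&2&(\theta-2t)(2t+1-\theta)&3t\\
b''_t&2&(\theta-2t-1)(2t+2-\theta)&3t+2
\end{array}
\]
Outside its home population, the surplus of an item is $\sigma_j(\theta)-2$, except that for $a'_t$ it is $\sigma_j(\theta)-1/2$. The utility of item $j$ at margin $w$ will be its surplus minus $\xi_j(w)$, where $\xi_j$ is increasing and
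\[
\xi_j(0)=-\eta(A+\tfrac12),\qquad \xi_j(\bar w_j)=-\eta A,\qquad \xi_j(\bar w_j+\tfrac1{2n})=2 .
\]
To obtain this from a single $g$, number the items arbitrarily and take a large integer $D$. Set $c_j=jD$, and let $\nu_{ij}$ be $jD$ plus the surplus. Let $g$ interpolate linearly between $g(0)=0$ and the values $g(c_j+w)=jD+\xi_j(w)$ at the three margins above, with slope one after the last of these points.

Within a population, the difference between two items' valuations is affine in $\theta$, and its slope is the same in both populations. So both are single crossing when the items are sorted by the coefficient of $\theta$ in $\sigma_j$. The market is therefore double crossing.

Since $\xi_j>-1/10$, only the following purchases are possible, where items of stage $0$ are omitted.
\begin{itemize}
\item Type $2t$ of population~1 can buy $a_t$, $a'_t$, $a_{t-1}$ or $a'_{t-1}$.
\item Type $2t$ of population~2 can buy $b_t$, $b'_t$, $b_{t-1}$ or $b''_{t-1}$.
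\item Type $2t+1$ can buy $b_t$, $b'_t$, $b''_t$ or $a'_t$.
\end{itemize}
All surpluses are below $2$, so each sale earns less than its nominal margin plus $1/(2n)$. Let $P=\sum_{t=1}^{r+1}(7t+2)$, and write $\alpha(I)=\sum_{t\in I}\alpha_t$.

Suppose that $\alpha(I)=A$. List $a_t,b'_t,b''_t$ for $t\in I$, and list $a'_t,b_t$ for the other stages. Price the stage-$t$ item of population~1 so that $\xi=-\eta\,\alpha(I\cap[1,t-1])$, and those of population~2 so that $\xi=-\eta\,\alpha([1,t-1]\setminus I)$. All margins are at least nominal. Each buyer of type $2t$ has nonnegative utility for her population's listed item among $a_t,a'_t,b_t,b'_t$. For $t>1$ she is indifferent between it and her option from stage $t-1$. Type $2t+1$ has maximum and nonnegative utility at $b''_t$ if $t\in I$, and at $b_t$ otherwise. Hence $\OPT\ge P$.

Conversely, take a menu of profit greater than $P-1/2$. The nominal margins of its sales are integers with sum greater than $P-1$, hence at least $P$. Type $2t+1$ gets utility below $1/10$ from $b''_t$. If type $2t$ of population~2 buys $b_t$, then type $2t+1$ gets utility at least $1$ from $b_t$, and so does not buy $b''_t$. The nominal margins from these two buyers therefore sum to at most $6t+2$, with equality only for the purchases $(b_t,b_t)$ and $(b'_t,b''_t)$. It follows that one of these two patterns occurs at every stage, and that type $2t$ of population~1 buys $a_t$ or $a'_t$.

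Let $I_1$ be the set of stages at which she buys $a_t$, and let $I_2$ be the set of stages with pattern $(b_t,b_t)$. If $t\notin I_1$, then type $2t+1$ gets utility at least $1/2$ from $a'_t$, so $t\in I_2$. Thus $I_1\cup I_2$ contains all stages.

Fix a population $k\in\{1,2\}$, and let $u_t$ be the utility of its buyer of type $2t$. Then $u_1\ge0$ and $u_{r+1}\le\eta(A+\frac12)$. Envy-freeness towards the items of stage $t$ gives $u_{t+1}\ge u_t+\eta\alpha_t$ for $t\in I_k$, and $u_{t+1}\ge u_t$ otherwise. In the pattern $(b'_t,b''_t)$, the latter follows by comparing both buyers with type $2t+1$. Hence $\alpha(I_k)\le A$ for both $k$, and so $\alpha(I_1)=A$.

Since $P=O(r^2)$, an FPTAS run with $\eps=1/(4P)$ would decide \textsc{Partition}.
\end{proof}

\begin{theorem}\label{thm:apx}
With buyer-specific levels, envy-free pricing is APX-hard for triple-crossing markets with linear utilities and zero costs. This holds even if the valuation of each item is a polynomial of degree at most three in the buyer's index.
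\end{theorem}

\begin{proof}
We adapt the vertex cover reduction of~\cite{GHK} so that each item interests only two buyers. Minimum vertex cover is APX-hard on cubic graphs~\cite{AK}. Given a cubic graph $(V,E)$, create a buyer for each vertex and each edge, and identify these buyers with $1,\dots,n$. For each edge $e$ and each endpoint $v$ of $e$, create an item $(v,e)$ and put
\[
P_{ve}(i)=1+\frac{i-e}{v-e}-(n+1)(i-e)^2(i-v)^2 .
\]
Let $\ell_i=(n+1)(i^4+2n^4)$ and $\nu_{i,(v,e)}=\ell_i+P_{ve}(i)\ge0$. The quartic terms cancel, so the valuations have degree at most three and the market is triple crossing. We have $P_{ve}(e)=1$, $P_{ve}(v)=2$, and $P_{ve}(i)<0$ for all other buyers. So only $e$ and $v$ can buy this item, and they will pay up to $1$ and $2$ respectively.

Let $k$ be the size of a minimum vertex cover. Pricing the items of its vertices at $1$, and all other items at $2$, gives profit $|E|+2|V|-k$.

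Conversely, given a menu, let $C$ be the set of vertices that have an item priced at most $1$, and let $u$ be the number of edges that $C$ does not cover. Vertices in $C$ and covered edges pay at most $1$, other vertices pay at most $2$, and uncovered edges pay nothing. So the profit is at most $|E|+2|V|-(|C|+u)$. Moreover, $C$ extends to a cover of size at most $|C|+u$.

Hence $\OPT=|E|+2|V|-k$. In a cubic graph $|E|=3|V|/2$ and $k\ge|V|/2$, so $\OPT\le6k$. A menu of profit at least $(1-\eps)\OPT$ therefore yields a cover of size at most $(1+6\eps)k$.
\end{proof}

The last reduction has an optimum with prices in $\{1,2\}$, so Theorem~\ref{thm:list} does not extend to triple crossing either, unless P${}={}$NP. We leave open whether double crossing with general utilities has a polynomial-time approximation scheme for each fixed $\eps$, and we have not treated limited supply.

\end{document}
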